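# Data-Driven Conversion of Adversarial Symmetric Noise into Gaussian Noise at the Instance-Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry of the rewards allows bandit algorithms to work without moment information. We determine how much information symmetric observations carry. Suppose that their center lies in a known interval and that an adaptive adversary picks a new symmetric noise distribution in every round. We construct a parameter-free procedure that turns such observations into *exactly* i.i.d. Gaussian variables with the same center. It needs neither moments, nor independence, nor stationarity. We then find the optimal cost of this conversion. One converter remains exact against adversaries and, for every fixed symmetric distribution $\nu$, reads asymptotically $\sigma^2(\nu)$ observations per unit-variance output, where $\sigma^2(\nu)$ is an explicit Jensen–Shannon functional. No converter does better, even if it is tailored to $\nu$ and has to be exact only for i.i.d. symmetric data. Consequently, for every class of bounded reward functions, the minimax regret under adversarial symmetric noise is within a universal factor of the Gaussian one.

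## 1 Introduction

This paper concerns stochastic bandits whose noise is known only to be symmetric. Bandit theory is most complete for Gaussian noise of known variance, where optimal or nearly optimal policies exist for finite, linear and many other action sets (Lattimore and Szepesvári, 2020). Other noise models are usually treated one at a time, with a new estimator and a new regret analysis.

Bubeck et al. (2013) did this for rewards whose moment of order $1+a$ is at most $M$. Their policies use $a$ and $M$, and in general adapting to these parameters has a price (Genalti and Metelli, 2026). Symmetry removes the need to know them. We ask how far this goes: is unknown symmetric noise *as good as Gaussian noise*, and if so, of which variance?

### 1.1 Bandits with Symmetric Noise

An environment has an action set $\mathcal A$ and an unknown function $f:\mathcal A\to[-1,1]$. In round $t$ the agent selects $I_t\in\mathcal A$ and observes $X_t=f(I_t)+W_t$, where $W_t$ is symmetric about zero given the past. The regret is

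$$R_n\doteq \mathbb E\sum_{t=1}^n\Delta_{I_t},\qquad \Delta_i\doteq \sup f-f(i).$$

It is well defined even if the rewards have no mean. The $K$-armed bandit is the case $\mathcal A=[K]$.

### 1.2 Data-Driven Bandits

For $K$ symmetric arms with i.i.d. rewards, Khorasani and Weyer (2023) obtained parameter-free confidence bounds by subsampling. Tamás, Szentpéteri and Csáji (2024), whose work is our starting point, reached heavy tails with a resampled median-of-means. Without knowing $a$ or $M$, their RMM-UCB policy has a regret bound with leading term of order

$$\sum_{i:\Delta_i>0}(M/\Delta_i)^{1/a}\log^2 n .$$

Dorn et al. (2024) and Kornilov et al. (2024) showed that tuned algorithms achieve $\tilde O(\sqrt{Kn})$ under symmetry. The closest reduction is due to Zhong et al. (2021). Given a tail bound, they repeat each action $\mathrm{polylog}(n/\delta)$ times and pass a mean of medians to a subgaussian algorithm, which works with probability $1-\delta$.

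### 1.3 Exact Conversion of Experiments

Simulating one experiment from another goes back to Blackwell (1953). Few exact examples are known at a fixed sample size (Lou et al., 2024). Random sample sizes allow more, as the Bernoulli factories of Keane and O'Brien (1994) show. For finitely many states, Li and Liu (2026) proved that Kullback–Leibler divergences give the sharp rate of exact sequential conversion. These results rely on repeated draws from one distribution. In our model the nuisance parameter is an entire distribution, and it may change at every draw.

We show that exact conversion is nevertheless possible, at a cost quadratic in a quantile of the noise (Theorem 2.3). Our main result gives the optimal rate for every symmetric distribution and shows that exactness against adversaries costs nothing asymptotically (Theorem 2.4). Every Gaussian bandit policy thereby yields a data-driven one, with no logarithmic loss (Theorem 3.1).

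## 2 Gaussian Converters for Symmetric Noise

A procedure reads observations $X_t=\mu+W_t$ one at a time and may draw fresh uniform random numbers. The *past* is a $\sigma$-field containing everything generated so far, including those numbers, so the noise may depend on them. Let $\Theta\doteq[-1,1]$. We assume:

**A1.** *$\mu\in\Theta$, and each $W_t$ is symmetric about zero conditionally on the past.*

**A2.** *Almost surely, there is a finite $s$ such that $\{t:|W_t|\le s\}$ has upper density greater than $1/2$.*

A2 only prevents the noise from escaping to infinity, and every stationary sequence satisfies it. Some cost bounds use a quantitative version, which implies A2 by the martingale strong law.

**A3.** *For some constant $s\ge1$ and all $t$, $\;\mathbb P(|W_t|\le s\mid \text{past})\ge 3/4$.*

Our converters never use $s$. A *converter* outputs $Y_1,Y_2,\dots$, and $\tau_m$ is the number of observations it reads before releasing $Y_m$. It is *exact* if the outputs are i.i.d. $N(\mu,1)$.

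### 2.1 Remarks on the Assumptions

A bounded range for $\mu$ is necessary, as the lower bound in Theorem 2.4 will show. Symmetry cannot be replaced by moment conditions, however strong.

**Proposition 2.1.** *Suppose that a converter is exact, with $\mu=\mathbb EX_1$, for all i.i.d. inputs with $\mathbb E e^{X_1^2}\le2$. Then $\mathbb E\tau_1=\infty$ on the all-zero input.*

*Proof.* For $x>0$ and small $\varepsilon$, the law $(1-\varepsilon)\delta_0+\varepsilon\delta_x$ is admissible. Couple the run on this law with the run on zeros. Their first outputs differ with probability at most $\varepsilon\,\mathbb E\tau_1$. The total variation distance between $N(0,1)$ and $N(\varepsilon x,1)$ is asymptotic to $\varepsilon x/\sqrt{2\pi}$ as $\varepsilon\to0$. Hence $\mathbb E\tau_1\ge x/\sqrt{2\pi}$ for every $x$. ∎

### 2.2 Bernoulli Factories

For $b\ge1$, call a positive $C^3$ function $h$ on a compact interval *$b$-smooth* if $|h^{(j)}|\le b^jh$ for $j=1,2,3$.

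**Lemma 2.2.** *Let $h\le3/4$ be $b$-smooth on a compact subinterval of $[0,1]$. From i.i.d. coins with unknown success probability $p$ in that interval, one can produce a coin with success probability $h(p)$. The number of flips is drawn before any coin is seen, and its mean is at most $C_0b^2$ for a universal $C_0$.*

This is a quantitative variant of known constructions (Nacu and Peres, 2005; Holtz et al., 2011; Łatuszyński et al., 2011). It is proved in Appendix D.

### 2.3 Coins from Symmetric Observations

To use the lemma, we need identically distributed coins. We maintain a function $F_t(\theta)$ of the candidate center, starting from $F_0(\theta)=\theta$. Each update adds a bounded odd function of $X_t-\theta$, so $F_t(\mu)$ is a martingale whatever the adversary does. The updates are chosen to *flatten* $F_t$. Once it is nearly constant, we nearly know $F_t(\mu)$ without knowing $\mu$, and a rarely needed recursive call removes the remaining error.

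Odd bets are a standard tool for testing symmetry (Ramdas et al., 2020). The scale is tracked by an up-and-down rule in the style of Dixon and Mood (1948).

Fix a smooth odd function $\varphi$ with bounded derivatives such that $\varphi(x)=x$ on $[-1,1]$, $0\le\varphi'\le1$ and $|\varphi|\le2$. Universal constants $D\ge4$, $\lambda_1\le1/5$ and $\delta\le1/4$ are fixed in Appendix A. A *$\mu$-coin* is a bit whose success probability given the past is $1/2+\mu/(8D)$.

> **Algorithm 1** Generating a $\mu$-coin
>
> 1. Set $F_0(\theta)\doteq\theta$. For $t=1,2,\dots$, read a new observation $X_t$ and set
> $$F_t(\theta)\doteq F_{t-1}(\theta)+\sqrt{\lambda_t}\,\varphi\big(\sqrt{\lambda_t}\,(X_t-\theta)\big).$$
> Set $\lambda_{t+1}\doteq\min(2\lambda_t,\lambda_1)$ if $\lambda_tX_t^2\le1$, and $\lambda_{t+1}\doteq\lambda_t/2$ otherwise.
> 2. Stop as soon as $|F_t(0)|>D$ or $F_t'(0)\le0$. Let $F$ be the final function.
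> 3. If $|F(0)|>D$, return a coin of probability $\frac12+\frac{F(\mu)}{8D}$.
> 4. Otherwise, with probability $1-\delta$ return a coin of the known probability $\frac12+\frac{F(0)}{8D(1-\delta)}$, and with probability $\delta$ return a coin of probability $\frac12+\frac{F(\mu)-F(0)}{8D\delta}$.
>
> Coins whose probability involves $\mu$ are produced by Lemma 2.2 from recursive calls.

Rejection sampling turns $\mu$-coins into Gaussian variables.

**Theorem 2.3.** *There is a parameter-free converter such that, under A1 and A2, each $Y_j$ is $N(\mu,1)$ conditionally on the past at the release of $Y_{j-1}$. Let $\hat s_m$ be the least $s\ge1$ that bounds at least three quarters of $|W_1|,\dots,|W_{\tau_m}|$. Then, for a universal $C$,*

$$\mathbb E\big[\tau_m/\hat s_m^2\big]\le Cm .$$

*Under A3, each output takes at most $Cs^2$ observations in conditional expectation.*

### 2.4 The Optimal Conversion Rate

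Let $\mathcal S$ be the set of distributions that are symmetric about a point of $\Theta$. For $\nu\in\mathcal S$ with center $\mu$, let $\nu^\theta$ be its reflection about $\theta$, and define

$$J_\nu(\theta)\doteq \mathrm{KL}\Big(\nu\,\Big\|\,\frac{\nu+\nu^\theta}2\Big),\qquad
\sigma^2(\nu)\doteq\sup_{\theta\in\Theta\setminus\{\mu\}}\frac{(\theta-\mu)^2}{2J_\nu(\theta)} .$$

By reflection, $J_\nu(\theta)$ is the Jensen–Shannon divergence between $\nu$ and $\nu^\theta$. It lies in $(0,\log2]$ for $\theta\ne\mu$.

**Theorem 2.4.**

*(a) Every converter that is exact for all i.i.d. inputs with law in $\mathcal S$ satisfies $\mathbb E_\nu\tau_m\ge m\,\sigma^2(\nu)$ for all $\nu\in\mathcal S$ and all $m$.*

*(b) There is a single converter that is exact under A1 and A2 and that, for i.i.d. inputs with any law $\nu\in\mathcal S$, satisfies*

$$\lim_{m\to\infty}\frac{\mathbb E_\nu\tau_m}{m}=\sigma^2(\nu)<\infty .$$

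Thus one observation from an unknown symmetric $\nu$ buys precisely one Gaussian observation of variance $\sigma^2(\nu)$. No density, moment or other regularity is assumed. Part (a) is Wald's change-of-measure argument, and the new content is (b). Since $J_\nu\le\log2$, the lower bound would be infinite for unbounded $\Theta$.

The proof of (b) flattens a whole Gaussian density as a function of $\theta$. Near a guessed center, it bets on a nearly efficient score. Far from the guess, it uses nearly log-optimal bets against symmetry. Both sets of bets are placed on the *same* observations, so the cost is the larger of their two requirements. The details are in Appendix B.

## 3 Converted Bandit Algorithms

Let $\pi$ be any policy, and let $R_n^{G}(\pi,f,b)$ be its regret under i.i.d. $N(0,b^2)$ noise.

> **Algorithm 2** Converted policy
>
> **Inputs:** policy $\pi$, its noise level $b\ge1$
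>
> 1. Ask $\pi$ for an action $i$.
> 2. Play $i$ repeatedly, feeding $X_t/b$ to the converter of Theorem 2.3, until it outputs some $Y$.
> 3. Report the reward $bY$ to $\pi$ and return to step 1.

**Theorem 3.1.**

*(a) If the noise is conditionally symmetric and satisfies A3, then for all $\mathcal A$, $f$, $\pi$, $b\ge1$ and $n$, Algorithm 2 has*

$$R_n\le C\,(1+s^2/b^2)\,R_n^G(\pi,f,b).$$

*(b) For a class $\mathcal F\subseteq[-1,1]^{\mathcal A}$, let $\mathfrak R^G_n(\mathcal F,b)$ be the minimax regret under $N(0,b^2)$ noise. Let $\mathfrak R_n^{\rm sym}(\mathcal F,s)$ be the minimax regret over all noise processes in (a). For all $n$ and $b\ge1$,*

$$\mathfrak R^G_n(\mathcal F,b)\le\mathfrak R_n^{\rm sym}(\mathcal F,2b)\le C\,\mathfrak R^G_n(\mathcal F,b).$$

*(c) For $K$ arms with i.i.d. rewards from arbitrary $\nu_1,\dots,\nu_K\in\mathcal S$, one anytime, parameter-free policy achieves*

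$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{i:\Delta_i>0}\frac{2\sigma^2(\nu_i)}{\Delta_i}.$$

*The constant $C$ is universal.*

With $b=1$, Algorithm 2 uses no information about the noise. Applied to UCB, it has regret $O(s^2\sum_{i:\Delta_i>0}\log n/\Delta_i)$. Applied to MOSS, it has regret $O(s^2\sqrt{Kn})$. For bounded centers, this improves the dependence of RMM-UCB on the horizon and, when $a<1$, on the gaps. It also removes the i.i.d. and moment assumptions. Part (a) applies equally to linear, kernel and convex bandits.

## 4 Examples

**Noise of large scale.** Let $\nu_s$ be the law of $\mu+sW$, where $W$ is symmetric with finite Fisher information $I$. Lemma D.2 gives

$$\sigma^2(\nu_s)\sim s^2/I\qquad(s\to\infty).$$

This is $s^2$ for Gaussian noise and $2s^2$ for Cauchy noise. In both cases the constant in Theorem 3.1(c) is asymptotic to the Lai–Robbins constant for a *known* noise density. This parallels the adaptive efficiency theorem of Stone (1975), with the normal limit replaced by exact normality.

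**No noise.** For a point mass, $\sigma^2(\delta_\mu)=(1+|\mu|)^2/(2\log2)$. The cost is positive because $k$ equal observations also arise, with probability $2^{-k}$, from a two-point law with a distant center.

**Dependent noise.** Stationary GARCH processes with symmetric innovations satisfy A1 and A2. Both converters turn them into exact Gaussian white noise without knowing the volatility model.

## 5 Conclusion

Conditional symmetry is enough to simulate Gaussian noise exactly, and $\sigma^2(\nu)$ is the optimal exchange rate for every symmetric distribution. Gaussian regret bounds therefore carry over to unknown, non-stationary symmetric noise.

The reduction needs a known range for the centers and the ability to repeat an action. Our constants are large. The converter of Theorem 2.4 is an existence result, and although it is exact for adversarial inputs, its cost is bounded here only for i.i.d. ones. A practical converter with the optimal rate remains to be found.

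# Supplementary Material

We write $\gamma_v$ for the $N(0,v)$ density and $\gamma\doteq\gamma_1$. If $h\le3/4$ is $b$-smooth on $\Theta$, then by Lemma 2.2 and a change of variable, an $h(\mu)$-coin costs at most $64C_0D^2b^2$ $\mu$-coins on average.

## A Proof of Theorem 2.3

Call steps 1–2 of Algorithm 1 a *walk*. Call a step of the walk an *inlier* if $\lambda_tX_t^2\le1$, and an *outlier* otherwise.

**Total step size.** We have $F_t'(0)=1-\sum_{i\le t}\lambda_i\varphi'(\sqrt{\lambda_i}X_i)$, where $\varphi'\ge0$ always and $\varphi'=1$ at inliers. The stopping rule therefore gives $\sum_{\rm in}\lambda_i\le1+\lambda_1$. Summing the updates of $\lambda_t$ gives $0\le\lambda_1+\sum_{\rm in}\lambda_i-\frac12\sum_{\rm out}\lambda_i$. Hence, along every walk,

$$\sum_i\lambda_i\le3+5\lambda_1\le4. \tag{1}$$

**Length of a walk.** Fix $s\ge1$ and put $e_t\doteq2\,\mathbb I(|W_t|\le s)-1$ and $z_t\doteq\log_2(\lambda_1/\lambda_t)$. Let $z^*$ be the least integer $z\ge0$ with $\lambda_12^{-z}(s+1)^2\le1$. Call a step *low* if $z_t\le z^*$. By (1), there are at most $4\max\{1/\lambda_1,2(s+1)^2\}$ low steps.

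At any other step, $e_t=1$ forces an inlier, so $z_{t+1}-z_t\le-e_t$. The nonnegative quantity $(z_t-z^*)_+$ starts at zero and grows by at most one at a low step. The sum of $e_t$ over the other steps is thus at most the number of low steps. So every initial segment of a walk satisfies

$$\sum_t e_t\le Cs^2\qquad\text{for all } s\ge1. \tag{2}$$

By A2, every walk ends almost surely.

**The final function.** Let $C_\varphi$ bound $|\varphi''|$ and $|\varphi'''|$, and set $\delta\doteq(1+4C_\varphi)\sqrt{\lambda_1}$. By (1), on $\Theta$,

$$|F'|\le3,\qquad |F''|,|F'''|\le4C_\varphi\sqrt{\lambda_1},\qquad |F|\le D+4\le2D .$$

If $F'(0)\le0$, then $|F'(0)|\le\lambda_1$, so $F-F(0)$ and its first three derivatives are bounded by $\delta$. Both functions passed to Lemma 2.2 are therefore $1$-smooth with values in $[1/4,3/4]$. In steps 3 and 4 alike, the intended success probability is $1/2+F(\mu)/(8D)$.

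By A1, $F_t(\mu)$ is a martingale, and it is bounded up to the stopping time. Hence $\mathbb EF(\mu)=\mu$. Its increments have predictable bounds $2\sqrt{\lambda_t}$, whose squares sum to at most $16$. The Azuma–Hoeffding inequality yields

$$\mathbb P(|F(0)|>D)\le\mathbb P(|F(\mu)-\mu|>D-4)\le2e^{-(D-4)^2/32}.$$

The conditional mean number of direct recursive calls is thus at most

$$64C_0D^2\big(2e^{-(D-4)^2/32}+\delta\big).$$

This bound does not presuppose that the calls are correct, because their number is drawn in advance. Choose $D$, and then $\lambda_1$, so that it is at most $1/2$ and $\delta\le1/4$.

**Termination and exactness.** Each walk reduces the number of pending calls by at least $1/2$ in conditional mean. By optional stopping, one coin takes at most two walks on average.

Let $e$ be the supremum, over all calls in the run, of the essential supremum of the error in the conditional success probability. The outputs of $N$ successive calls are within $Ne$ in total variation of $N$ independent $\mu$-coins. With true $\mu$-coins a call would be correct, since $\mathbb EF(\mu)=\mu$. Hence $e\le e/2$, and so $e=0$.

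**Gaussian outputs.** Apply Lemma D.1(i) to $a(y,\theta)=\gamma(y-\theta)$, which is $C(1+|y|)$-smooth in $\theta$. This gives an exact $N(\mu,1)$ variable from a universally bounded mean number of coins. The number $V_m$ of walks behind $m$ outputs therefore satisfies $\mathbb EV_m\le Cm$.

Summing (2) with $s=\hat s_m$ gives $\tau_m/2\le C\hat s_m^2V_m$, which proves the first bound. Under A3 we have $\mathbb E[e_t\mid\text{past}]\ge1/2$, so for every $n$,

$$\tfrac12\mathbb E(\tau_1\wedge n)\le\mathbb E\sum_{t\le\tau_1\wedge n}e_t\le Cs^2\,\mathbb EV_1 .$$

Let $n\to\infty$. The same argument applies conditionally to each later output. ∎

## B Proof of Theorem 2.4

### B.1 The lower bound

The law $\nu'\doteq(\nu+\nu^\theta)/2$ is symmetric about $\theta$. Assume $\mathbb E_\nu\tau_m<\infty$. By Wald's identity, the divergence between the runs under $\nu$ and $\nu'$, stopped at the release of $Y_m$, is $\mathbb E_\nu\tau_m\cdot J_\nu(\theta)$. By data processing, it is at least the divergence $m(\theta-\mu)^2/2$ between the outputs. This proves (a). Every $\nu\in\mathcal S$ satisfies A3 for some $s=s(\nu)$, so Theorem 2.3 now gives $\sigma^2(\nu)<\infty$.

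### B.2 Choice of the bets

Fix $\nu_0\in\mathcal S$ with center $\theta_0$. Let $X\sim\nu_0$ and $W\doteq X-\theta_0$.

**Lemma B.1.** *Let $c'>\sigma^2(\nu_0)$.*

*(i) There is an odd $\psi\in C_c^\infty(\mathbb R)$ with $\mathbb E\psi'(W)=1$ and $v\doteq\mathbb E\psi(W)^2<c'$.*

*(ii) There is a smooth, compactly supported function $\rho$ on $\Theta\times\mathbb R$, odd in its second argument, such that $\sup|\rho|<1$, $\rho(\theta_0,\cdot)=0$ and*

$$d(\theta)\doteq\mathbb E\log\big(1+\rho(\theta,X-\theta)\big)\ge\frac{(\theta-\theta_0)^2}{2c'}\qquad(\theta\in\Theta).$$

*Proof.* (i) Otherwise $(\mathbb E\psi'(W))^2\le\mathbb E\psi(W)^2/c'$ for all odd $\psi\in C_c^\infty$. Taking the odd part of a function preserves $\mathbb E\psi'(W)$ and does not increase $\mathbb E\psi(W)^2$. The inequality therefore holds on $C_c^\infty$, and by approximation on $C_c^1$. So $W$ has Fisher information $I\le1/c'$. Lemma D.2 then gives $\sigma^2(\nu_0)\ge1/I\ge c'$, a contradiction.

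(ii) Near $\theta_0$ take $\rho(\theta,x)=-(\theta-\theta_0)\psi(x)/c'$. By Taylor's formula,

$$d(\theta)=(\theta-\theta_0)^2\Big(\frac1{c'}-\frac v{2c'^2}\Big)+O(|\theta-\theta_0|^3),$$

which suffices on a neighborhood of $\theta_0$ because $v<c'$.

For $\theta_1\ne\theta_0$ we use the log-optimal bet (cf. Koning, 2023). The density of $\nu_0$ with respect to $\bar\nu\doteq(\nu_0+\nu_0^{\theta_1})/2$ has the form $1+r(x-\theta_1)$, with $r$ odd and $|r|\le1$. By concavity, for $u<1$ close to $1$,

$$\mathbb E\log\big(1+u\,r(X-\theta_1)\big)\ge uJ_{\nu_0}(\theta_1)>\frac{(\theta_1-\theta_0)^2}{2c'} .$$

Approximate $u\,r(\cdot-\theta_1)$ in $L^1(\bar\nu)$ by $r_1(\cdot-\theta_1)$, with $r_1\in C_c^\infty$ odd and $|r_1|\le u$. The strict inequality persists. By continuity it also holds with $r_1$ and every $\theta$ in a neighborhood of $\theta_1$, which we take to exclude $\theta_0$.

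Finally, combine finitely many of these local choices with a smooth partition of unity on $\Theta$. Concavity of the logarithm preserves the inequality. ∎

### B.3 A block converter

**Proposition B.2.** *Let $c^*>\sigma^2(\nu_0)$. There are an integer $m$ and a procedure that, under A1 and A2, outputs $m$ variables that are i.i.d. $N(\mu,1)$ conditionally on the past. It always reads at least $m/2$ observations. On i.i.d. inputs with law $\nu\in\mathcal S$, it reads on average at most $Ls(\nu)^2m$ observations for a constant $L$, and at most $c^*m$ if $\nu$ lies in a certain weak neighborhood of $\nu_0$.*

*Proof.* Fix $\sigma^2(\nu_0)<c'<c<c^*$ and $\eta\in(0,1)$, and take $\psi,v,\rho,d$ from Lemma B.1. Constants below may depend on these choices, but not on $m$ or on the data. We take $m$ large and put

$$n\doteq\lceil cm\rceil,\quad \ell\doteq\log m,\quad \varepsilon\doteq m^{-1/4},\quad \kappa\doteq\frac{\eta}{512D^2},\quad w\doteq\sqrt m(\theta-\theta_0),\quad \iota(y)\doteq\mathbb I(|y|\le\ell^2).$$

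A function is $O^*(u)$ if it and its first three derivatives in $w$ are bounded by $C\ell^Cu$.

We construct a *trial* that either fails or returns $Y$. Conditionally on the past, $Y$ will have sub-probability density $(1-\varepsilon)\gamma(y-w)$, evaluated at $\theta=\mu$. Repeating until success gives $\bar Y\doteq\theta_0+Y/\sqrt m\sim N(\mu,1/m)$. The outputs are then $\bar Y+G_j-\bar G$, where $G_1,\dots,G_m$ are fresh standard normal variables with average $\bar G$.

**Step 1: monitoring the data.** Let $\Lambda(\theta,x)\doteq\log(1+\rho(\theta,x-\theta))$. Let $\mathcal U$ consist of the functions

$$\psi(\cdot-\theta_0),\qquad \psi'(\cdot-\theta_0),\qquad \psi(\cdot-\theta_0)^2,\qquad \partial_\theta\Lambda(\theta,\cdot)\quad(\theta\in\Theta).$$

Read $n$ observations. Call them *regular* if

$$\sup_{u\in\mathcal U}\Big|\sum_{i\le t}\Big(u(X_i)-\int u\,d\nu_0\Big)\Big|\le\ell\sqrt m \tag{3}$$

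for all $t\le n$. Let $T$ be the first time at which (3) fails, with $T=n$ for regular data. This is a stopping time that does not depend on $\theta$. Since $\mathcal U$ is uniformly bounded, (3) holds with $2\ell\sqrt m$ for all $t\le T$, *for every data sequence*.

**Step 2: nearby centers.** Let $|w|\le2\ell^3$. The following construction is a multiplicative form of the hedging proof of the central limit theorem (Shafer and Vovk, 2001). Define

$$\xi_t\doteq\frac{\sqrt m}{n}\psi(X_t-\theta),\quad S_t\doteq w+\sum_{i\le t}\xi_i,\quad q_t\doteq\sum_{i\le t}\xi_i^2,\quad Z_t\doteq\frac{\sqrt m}{n}\sum_{i\le t}\psi(X_i-\theta_0).$$

For $t\le T$, Taylor's formula at $\theta_0$ and (3) give $|Z_t|\le C\ell$ and

$$S_t=w(1-t/n)+Z_t+O^*(m^{-1/2}),\qquad q_t=\frac{mtv}{n^2}+O^*(m^{-1/2}). \tag{4}$$

In particular $|S_t|\le3\ell^3$, and $1-q_t$ is bounded away from zero because $v<c$. Set

$$a_{\rm n}(y,\theta)\doteq\gamma(y-w)\prod_{t\le T}\Big(1+\frac{y-S_{t-1}}{1-q_{t-1}}\,\xi_t\Big)\qquad\text{for }|y|\le4\ell^3,$$

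and $a_{\rm n}\doteq\gamma(y-w)$ for other $y$. Each factor is $1+O^*(m^{-1/2})$. At $\theta=\mu$, each factor has conditional mean one by A1, so $\mathbb Ea_{\rm n}=\gamma(y-w)$.

Expanding in $\xi$ gives

$$\log\frac{\gamma_{V-\xi^2}(z-\xi)}{\gamma_V(z)}=\log\Big(1+\frac{z\xi}V\Big)+\xi^3\mathcal R(z,V,\xi),$$

since both logarithms begin with $z\xi/V-z^2\xi^2/(2V^2)$. Here $\mathcal R$ is smooth. It and its derivatives are polynomially bounded in $z$ when $V$ is bounded below and $\xi$ and $z\xi$ are small. Take $z=y-S_{t-1}$, $V=1-q_{t-1}$ and $\xi=\xi_t$, and sum over $t\le T$. This gives

$$a_{\rm n}=\gamma_{1-q_T}(y-S_T)\exp\big(O^*(m^{-1/2})\big)\qquad(|y|\le4\ell^3). \tag{5}$$

Hence $\int a_{\rm n}\,dy=1+o(\varepsilon)$ for all data.

For regular data put $g(y)\doteq\gamma_{1-mv/n}(y-Z_n)\,\iota(y)$, which *does not depend on $\theta$*. By (4) and (5),

$$a_{\rm n}\iota=g\cdot\big(1+O^*(m^{-1/2})\big),\qquad \sup_y a_{\rm n}(1-\iota)+\int a_{\rm n}(1-\iota)\,dy\le e^{-\ell^4/4}. \tag{6}$$

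**Step 3: distant centers.** Let $|w|\ge\ell^3$. Define

$$M_t\doteq\exp\Big(-nd(\theta)-2\kappa w^2+\sum_{i\le t}\Lambda(\theta,X_i)\Big),\qquad a_{\rm f}(y,\theta)\doteq\gamma(y-w)+(M_T-M_0)\,\iota(y).$$

At $\theta=\mu$ the process $M_t$ is a martingale by A1, so $\mathbb Ea_{\rm f}=\gamma(y-w)$.

Since $\Lambda(\theta_0,\cdot)=0$, integrating (3) in $\theta$ gives $|\sum_{i\le T}(\Lambda(\theta,X_i)-d(\theta))|\le2\ell|w|\le\kappa w^2$. Also $nd(\theta)\ge(c/c')w^2/2$ with $c/c'>1$, and $|y|\le|w|/\ell$ wherever $\iota(y)=1$. It follows that

$$M_0\iota\le\tfrac12\gamma(y-w),\qquad M_0,M_T\le e^{-\kappa w^2},\qquad M_T\ge e^{-3\kappa w^2}\ \text{ for regular data}. \tag{7}$$

**Step 4: gluing.** Let $\chi\doteq\chi_0(|w|/\ell^3)$, where $\chi_0=1$ on $[0,1]$, $\chi_0=0$ on $[2,\infty)$, and

$$\chi_0(x)\doteq\Big(1+\exp\Big(\frac1{2-x}-\frac1{x-1}\Big)\Big)^{-1}\qquad(1<x<2).$$

Define

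$$a\doteq(1-\varepsilon)\big(\chi a_{\rm n}+(1-\chi)a_{\rm f}\big).$$

At $\theta=\mu$ we have $\mathbb Ea=(1-\varepsilon)\gamma(y-w)$. It remains to sample, given the data, from the sub-probability density $a(\cdot,\mu)$ using $\mu$-coins.

For regular data we first test a *gate*. Flip $k\doteq\lceil\eta m\rceil$ $\mu$-coins, with average $\hat p$. The gate opens if $|8D(\hat p-\frac12)-\theta_0|\le\ell/\sqrt m$ and an independent event of probability $1-e^{-\ell^2}$ occurs. Let $\beta(\theta)$ be its opening probability when the center is $\theta$. By construction and Hoeffding's inequality,

$$1-\beta\ge e^{-\ell^2},\qquad \beta\le e^{-4\kappa w^2}\ \ (|w|\ge2\ell),\qquad 1-\beta\le3e^{-\kappa\ell^2}\ \ (|w|\le1). \tag{8}$$

For irregular data the gate stays closed, and we set $\beta\doteq0$ and $g\doteq0$. Define

$$a_1\doteq(1-\varepsilon)\big(\chi a_{\rm n}\iota+(1-\chi)g\big),\qquad a_0\doteq\frac{a-\beta a_1}{1-\beta}.$$

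We sample from $a_1(\cdot,\mu)$ if the gate opens and from $a_0(\cdot,\mu)$ otherwise. The resulting density is $a(\cdot,\mu)$. The next two steps show that both draws are possible.

**Step 5: an open gate is cheap.** By (6), $a_1=g\,h$, where $h=(1-\varepsilon)(1+O^*(m^{-1/2}))$ on all of $\Theta$. Draw $Y\sim N(Z_n,1-mv/n)$, and fail if $|Y|>\ell^2$. Otherwise we must fail with probability $1-h(Y,\mu)$.

To do so, with probability $2\varepsilon$ flip a coin of probability $(1-h(Y,\mu))/(2\varepsilon)$, and fail if it shows one. The function $(1-h)/(2\varepsilon)=\frac12+O^*(m^{-1/4})$ is $\sqrt m$-smooth in $\theta$. By Lemma 2.2, this step uses $O(\varepsilon m)$ coins on average.

**Step 6: a closed gate has polynomial cost.** We have $a_0=(1-\varepsilon)(\chi P+(1-\chi)Q)$, where

$$P\doteq a_{\rm n}\Big(\iota+\frac{1-\iota}{1-\beta}\Big),\qquad Q\doteq\frac{\big(\gamma(y-w)-M_0\iota\big)+\big(M_T\iota-\beta g\big)}{1-\beta}.$$

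By (7) and (8), $\beta g\le M_T\iota/2$ for $|w|\ge\ell^3$. So $P$ and $Q$ are positive on their respective domains. By (5)–(8), both have integral $1+o(\varepsilon)$, and

$$\tfrac12\le\int a_0\,dy\le1-\tfrac\varepsilon2,\qquad a_0(y,\theta)\le C\exp\big(-(|y|-2\sqrt m)_+^2/4\big). \tag{9}$$

Call a function *tame* if it is $m^C(1+|y|)$-smooth in $\theta$. Sums, products and quotients of two tame functions are tame. So is a difference in which the subtracted term is at most half of the other.

The functions $\gamma(y-w)$, $M_0$, $M_T$ and $a_{\rm n}$ are tame, as differentiating their logarithms shows. For regular data, $\beta$ and $1-\beta$ are tame too, being nonnegative combinations of the terms $p^j(1-p)^{k-j}$ with $p=\frac12+\frac{\theta}{8D}\in[\frac14,\frac34]$. Thus $P$ and $Q$ are tame.

It remains to control the derivatives of $\chi$ on the overlap $\ell^3\le|w|\le2\ell^3$. There $e^{-m}\le P/Q\le e^m$, because both functions lie in $[e^{-C\ell^6},C]$ for $|y|\le4\ell^3$ and they coincide for other $y$. With $u\doteq\min(\chi,1-\chi)$, direct differentiation gives

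$$|\partial_\theta^j\chi|\le m^Cu\log^{2j}(1/u),\qquad j=1,2,3.$$

If $u\ge e^{-2m}$, this is at most $m^{C'}u$, and $u\max(P,Q)\le\chi P+(1-\chi)Q$. If $u<e^{-2m}$, it is at most $e^{-m}$, and $e^{-m}\max(P,Q)\le\min(P,Q)$. In both cases Leibniz's rule shows that $a_0$ is tame.

By (9) and Lemma D.1(ii), sampling from $a_0(\cdot,\mu)$ takes at most $m^C$ coins on average, for every data sequence. This completes the trial and proves exactness.

**Step 7: the cost.** A trial reads $n$ observations directly, and $n\ge m/2$ because $\sigma^2(\nu_0)\ge1/(2\log2)$. It uses at most $m^C$ coins on average, and by Appendix A each costs at most $C_1s(\nu)^2$ observations on average, with $C_1$ universal. The mean number of trials is $1/(1-\varepsilon)$. This gives the constant $L$.

Choose $s\ge1$ with $\nu_0(|x-\theta_0|<s-1)>3/4$. The family $\mathcal U$ is uniformly bounded and uniformly Lipschitz. The center is weakly continuous on $\mathcal S$, because a limit of centers is a center of the limit law. So there is a weak neighborhood of $\nu_0$, depending on $m$, on which A3 holds with this $s$ and

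$$|\mu-\theta_0|\le1/m,\qquad \sup_{u\in\mathcal U}\Big|\int u\,d(\nu-\nu_0)\Big|\le1/m .$$

For such $\nu$, apply Hoeffding's inequality with a union bound over $t\le n$ and a $1/m$-grid of $\Theta$. The grid suffices because $\partial_\theta\Lambda$ is Lipschitz in $\theta$. Together with (8), this shows that the gate stays closed with probability at most $m^Ce^{-\ell^2/C}$, which decays faster than any power of $m$. The mean number of observations is therefore at most

$$\frac{n+C_1s^2\big(\eta m+O(\varepsilon m)\big)}{1-\varepsilon}=\big(c+C_1s^2\eta+o(1)\big)m .$$

Choose $\eta$ small and then $m$ large. ∎

### B.4 One converter for all distributions

Let $d_L$ be the Lévy metric, under which $\mathcal S$ is separable. For each rational $c$, cover $\{\nu:\sigma^2(\nu)<c\}$ by open balls such that Proposition B.2 gives a cost of at most $c$ per output on the concentric ball of three times the radius. Extract a countable subcover. Enumerate the resulting procedures for all $c$, with centers $\nu^{(i)}$, radii $r_i$, rates $c_i$, block sizes $m_i$ and constants $L_i$. Take each $L_i$ at least as large as the constant of Theorem 2.3. Then, for every $\nu\in\mathcal S$,

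$$\inf\{c_i: d_L(\nu,\nu^{(i)})<r_i\}\le\sigma^2(\nu). \tag{10}$$

A *batch of type $k$* starts by reading $n_k$ observations, with empirical law $\hat\nu$. The Lévy distance is at most the Kolmogorov distance. By the Dvoretzky–Kiefer–Wolfowitz inequality, we can therefore fix $n_k$ so that, for all $\nu$,

$$\mathbb P_\nu\Big(d_L(\hat\nu,\nu)\ge\min_{i\le k}r_i\Big)\le\frac1{k\max_{i\le k}L_i}. \tag{11}$$

Among the indices $i\le k$ with $d_L(\hat\nu,\nu^{(i)})<2r_i$, select one with the least $c_i$. If there is none, select the converter of Theorem 2.3. Use the selected procedure to produce $B_k$ outputs, where $B_k\ge kn_k$ is a fixed common multiple of $m_1,\dots,m_k$. Every procedure is exact conditionally on the past, so the batch is exact under A1 and A2, whatever is selected.

Now let the input be i.i.d. with law $\nu$, and let $d_L(\nu,\nu^{(i)})<r_i$ and $k\ge i$. Outside the event in (11), the index $i$ is eligible, and every eligible $j$ satisfies $d_L(\nu,\nu^{(j)})<3r_j$. The mean cost per output of the batch is thus at most $c_i+(1+s(\nu)^2)/k$.

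For $k=1,2,\dots$, run $kB_{k+1}$ batches of type $k$. The size of the current batch is then a vanishing fraction of the number of earlier outputs. By (10), $\limsup_m\mathbb E_\nu\tau_m/m\le\sigma^2(\nu)$. Together with (a), this proves (b). Note also that $\tau_m\ge m/2$ always. ∎

## C Proof of Theorem 3.1

(a) By Theorem 2.3, the actions and rewards seen by $\pi$ have exactly the law they would have under $N(0,b^2)$ noise. Let $\tilde I_j$ be the $j$-th action of $\pi$, and let $N_j\ge1$ be the number of times it is played. The noise $W_t/b$ satisfies A3 with constant $\max(1,s/b)$. Hence the mean of $N_j$, given $\tilde I_j$ and the past, is at most $C(1+s^2/b^2)$. At most $n$ actions of $\pi$ are started in $n$ rounds, so

$$R_n\le\mathbb E\sum_{j\le n}N_j\Delta_{\tilde I_j}\le C(1+s^2/b^2)\,R_n^G(\pi,f,b).$$

(b) The upper bound follows from (a). The lower bound holds because $N(0,b^2)$ noise satisfies A3 with $s=2b$.

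(c) Give each arm its own copy of the converter of Theorem 2.4, and run a new batch only when $\pi$ requests a reward that is not in stock. Let $\tilde T_i(n)$ count the requests for arm $i$ among the first $n$ requests of $\pi$. Choose $\pi$ to be the anytime UCB policy of Lattimore and Szepesvári (2020, Theorem 8.1 and its proof). Under $N(0,1)$ noise it satisfies $\limsup_n\mathbb E\tilde T_i(n)/\log n\le2/\Delta_i^2$.

Since $\tau_m\ge m/2$, at most $2n+1$ requests are made before the $n$-th real pull. Let $\Gamma_i(m)\doteq\mathbb E_{\nu_i}\tau_m$. Batch sizes are deterministic, and the decision to start a batch precedes its observations. The number $T_i(n)$ of real pulls of arm $i$ therefore satisfies, for every $\varepsilon>0$,

$$\mathbb ET_i(n)\le\mathbb E\,\Gamma_i\big(\tilde T_i(2n+1)\big)\le\big(\sigma^2(\nu_i)+\varepsilon\big)\,\mathbb E\tilde T_i(2n+1)+C_{\varepsilon,i}.$$

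Multiply by $\Delta_i/\log n$, sum over $i$, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

## D Auxiliary Results

**Proof of Lemma 2.2.** We first extend $h$ to $[0,1]$. The function $u=\log h$ satisfies $|u^{(j)}|\le Cb^j$ for $j=1,2,3$. Beyond an endpoint $x_0$, continue it by

$$u(x_0)+\zeta\big(C'b(x-x_0)\big)P(x-x_0),$$

where $P$ is the cubic Taylor polynomial of $u-u(x_0)$ and $\zeta$ is a smooth bump equal to one near zero. For a large universal $C'$, the extension satisfies $h\le4/5$, and $b$ grows by a universal factor.

Let $\hat p_n$ be the average of the first $n$ coins. For $n\ge b^2$ and a constant $\Gamma$ to be chosen, put

$$\epsilon_n\doteq(b^2/n)^{3/2},\qquad \mathcal Lh(x)\doteq\tfrac12x(1-x)h''(x),\qquad A_n\doteq h-\mathcal Lh/n-\Gamma\epsilon_nh .$$

Given $\hat p_{2n}=x$, the variable $Z=\hat p_n-x$ is a centered and scaled hypergeometric variable with variance $x(1-x)/(2n-1)$. Hoeffding's inequality for sampling without replacement gives $\mathbb P(|Z|>z)\le2e^{-2nz^2}$. Thus $\mathbb E|Z|^je^{b|Z|}\le Cn^{-j/2}$ for $j\le3$.

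We also have $h(x+z)\le h(x)e^{b|z|}$ and $|(\mathcal Lh)'|\le b^3h$. Taylor's formula now gives, with universal constants,

$$\mathbb E[h(\hat p_n)\mid x]=h+\frac{\mathcal Lh}{2n-1}+O(\epsilon_nh),\qquad \frac{\mathbb E[\mathcal Lh(\hat p_n)\mid x]}n=\frac{\mathcal Lh}n+O(\epsilon_nh).$$

Since $|\mathcal Lh|/n^2\le\epsilon_nh$, it follows that

$$U_n(x)\doteq A_{2n}(x)-\mathbb E[A_n(\hat p_n)\mid x]=\Gamma\epsilon_n\big(\mathbb E[h(\hat p_n)\mid x]-2^{-3/2}h\big)+O(\epsilon_nh).$$

When $n/b^2$ exceeds a universal constant, $\mathbb E[h(\hat p_n)\mid x]\in[h/2,2h]$. For a large universal $\Gamma$ we then get $0\le U_n\le3\Gamma\epsilon_n$.

Let $n_j\doteq2^j\lceil C''b^2\rceil$ and $\pi_j\doteq3\Gamma\epsilon_{n_j}$ for $j\ge0$. Take $C''$ so large that $0\le A_{n_0}\le0.9$ and $\bar\pi\doteq\sum_j\pi_j\le0.1$. Because $\mathbb EA_n(\hat p_n)\to h(p)$,

$$h(p)=\mathbb EA_{n_0}(\hat p_{n_0})+\sum_{j\ge0}\mathbb EU_{n_j}(\hat p_{2n_j}).$$

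With probability $\pi_j$, flip $2n_j$ coins and return one with probability $U_{n_j}(\hat p_{2n_j})/\pi_j$. With probability $1-\bar\pi$, flip $n_0$ coins and return one with probability $A_{n_0}(\hat p_{n_0})/(1-\bar\pi)$. The success probability is $h(p)$, and the mean number of flips is at most $n_0+\sum_j2n_j\pi_j\le C_0b^2$. ∎

**Lemma D.1.** *Let $a(y,\cdot)$ be $b(y)$-smooth on $\Theta$ for each $y$. Suppose that $\bar a(y)\doteq\sup_\theta a(y,\theta)$ satisfies $\int\bar a\,b^3\,dy\le H$, and that $\alpha(\theta)\doteq\int a(y,\theta)\,dy\ge1/2$.*

*(i) One can sample from $a(\cdot,\mu)/\alpha(\mu)$ with $O(H)$ $\mu$-coins on average.*

*(ii) If also $\alpha\le1-1/H$, one can sample from the sub-probability density $a(\cdot,\mu)$, failing with the remaining probability, with $O(H^4)$ $\mu$-coins on average.*

*Proof.* (i) Propose $Y$ with density proportional to $\bar a$, and accept it with probability $a(Y,\mu)/(2\bar a(Y))$ using Lemma 2.2. A proposal is accepted with probability $\alpha(\mu)/(2\int\bar a)$ and costs $O(\int\bar ab^2/\int\bar a)$ coins on average. Wald's identity gives the bound.

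(ii) We have $|\alpha^{(j)}|\le H$ for $j=1,2,3$, so $1-\alpha\in[1/H,1/2]$ is $H^2$-smooth. Fail with probability $1-\alpha(\mu)$ using Lemma 2.2, and otherwise apply (i). ∎

The Fisher information of a random variable $W$ is the least $I\in(0,\infty]$ such that $(\mathbb E\psi'(W))^2\le I\,\mathbb E\psi(W)^2$ for all $\psi\in C_c^1$. By Huber (1981, Theorem 4.2), if $I<\infty$, then $W$ has an absolutely continuous density $p$ and $I=\int (p'/p)^2p$.

**Lemma D.2.** *If $\nu$ is the law of $\mu+W$, where $W$ is symmetric and $I<\infty$, then $J_\nu(\mu+\Delta)=(1+o(1))\,I\Delta^2/2$ as $\Delta\to0$.*

*Proof.* Let $\tilde p\doteq p(\cdot-2\Delta)$. Then

$$J_\nu(\mu+\Delta)=\frac12\int\Big(p\log\frac{2p}{p+\tilde p}+\tilde p\log\frac{2\tilde p}{p+\tilde p}\Big)=\int\omega(p,\tilde p)\big(\sqrt{\tilde p}-\sqrt p\big)^2,$$

where $\omega$ is bounded and tends to $1/2$ as $\tilde p/p\to1$. The function $r=\sqrt p$ has a weak derivative with $\int r'^2=I/4$, so $(\sqrt{\tilde p}-\sqrt p)/(2\Delta)\to-r'$ in $L^2$. By continuity of $p$, we have $\omega\to1/2$ on $\{p>0\}$, while $r'=0$ almost everywhere on $\{p=0\}$. Hence $J_\nu(\mu+\Delta)/(4\Delta^2)\to I/8$. ∎
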